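# Hidden Shift: Sharp Limits of a Task-Shared Domain Classifier for Multi-task Unsupervised Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task unsupervised domain adaptation carries several predictors from a labeled domain to an unlabeled one, for example from one bridge to another. The HierMUD framework of Liu et al. (2021) shares one domain classifier among all tasks and combines its cross-entropy losses with a soft-max, so that strongly shifted tasks receive more weight. However, the analysis behind this design optimizes the classifier separately for each task. This leaves open how much shift the shared classifier can miss.

We answer this question at the population level, for unrestricted classifiers and $M\ge2$ tasks whose input distributions may differ. At inverse temperature $\beta$, the adversarial term can be at its global minimum while **every** task has disjoint source and target features if and only if $M\ge4^\beta$. HierMUD uses $\beta=1$, so four tasks suffice. We find the largest hidden Jensen–Shannon divergence exactly. We find the largest hidden total variation distance exactly for even $M$, and within a factor of 1.18 for odd $M$. We also construct a linear problem in which every global minimizer of the training loss has target error $\min\{1,\beta^{-1}\log_4M\}$ on each task that lacks its own domain classifier. Finally, every symmetric, monotone, translation-equivariant replacement for the soft-max with a Lipschitz gradient hides some shift. For each Euclidean Lipschitz constant of at least $1/2$, sparsemax hides the least Jensen–Shannon divergence.

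## 1. Introduction

Damage labels are rarely available for a newly monitored bridge. Unsupervised domain adaptation (UDA) therefore trains on a labeled source bridge and seeks features that have the same distribution on the target bridge. The usual justification is a risk bound containing a divergence between the domains (Ben-David et al., 2010). A domain classifier estimates this divergence, and the feature extractor is trained against it (Ganin et al., 2016).

Liu et al. (2021) extended this approach to several diagnostic tasks, each with its own shift. Their multi-task risk bound leads them to minimize the largest divergence over the tasks. Since a hard maximum passes gradient to only one task, they replace it with a soft-max, following the multi-source method of Zhao et al. (2018). In that method the domain classifier is optimized separately for each source. HierMUD instead trains a single task-shared classifier, and adds private classifiers only for the tasks it designates as hard to learn.

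Two weaknesses of adversarial alignment are already known. First, perfectly aligned features can carry mismatched labels (Shu et al., 2018; Johansson et al., 2019; Zhao et al., 2019). Second, aligning two mixtures need not align their components, which has motivated one classifier per component (Pei et al., 2018; Shrestha and Fu, 2024). The second observation defeats a shared classifier whose losses are averaged. It does not settle the soft-max, which rewards a classifier for doing well on one task at the expense of the others. To our knowledge, the guarantee provided by a shared classifier with a soft-max has not been determined.

Determining it raises two challenges:

1) **Simultaneous cancellation:** The soft-max can favor any group of tasks. A hidden shift must cancel sufficiently in every mixture of the tasks, while remaining large in each task.

2) **Attainable losses:** The error of smooth approximations to the maximum is well understood on arbitrary vectors (Nesterov, 2005; Epasto et al., 2020; Samakhoana and Grimmer, 2025). Here the classifier chooses its vector of losses. A lower bound must therefore control every vector that any classifier can produce.

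For the first challenge, we rewrite the problem as an entropy inequality, using the duality familiar from strong data processing inequalities (Ahlswede and Gács, 1976; Raginsky, 2016). We then take the feature values to be balanced bipartitions of the tasks. For even $M$ and noiseless features, the required inequality is a case of a theorem of Bristiel and Caputo (2021). We also need a version for odd $M$ and a noisy version, and we prove all three by one argument. The extremal mixtures consist of a spike on a uniform background, as Gu and Polyanskiy (2020) found for the Potts channel. For the second challenge, we give constructions that work against whole classes of objectives at once.

The paper makes three contributions, all concerning population cross-entropy losses:

1) We determine how much shift the shared soft-max can hide. The answer is exact in Jensen–Shannon divergence for all $M$, and in total variation for even $M$ (Theorems 1 and 2).

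2) We show that hidden shift changes what is learned. On one linear problem, the loss that HierMUD optimizes selects predictors with large target error on the easy-to-learn tasks. Separate classifiers give an error that vanishes as the allowed predictor norm grows (Theorem 3).

3) We prove sharp limits for two natural repairs: another smooth objective, and a limited number of classifiers under a convex objective (Theorems 4 and 5).

Section 2 formulates the problem, and Section 3 derives the sharp bounds. Section 4 applies them to the full HierMUD loss. Section 5 treats other designs, Section 6 discusses the results, and Section 7 concludes. The longer proofs are in the Appendix.

## 2. Classifier sharing and cancellation challenges for multi-task domain adaptation

We first isolate the adversarial term, then show the cancellation in a small example, and finally derive the dual form used in the proofs. Logarithms are natural unless a base is shown, and $M\ge2$ throughout.

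### 2.1 Characterizing the task-shared adversarial term

A *family* consists of distributions $(P_m,Q_m)_{m=1}^M$ on a common space. They are the source and target feature distributions of the tasks. A *domain classifier* is a measurable function $D$ with values in $(0,1)$, bounded away from both endpoints. Its *gain* on task $m$ is

$$g_m(D)=\mathbb E_{P_m}\log(2D)+\mathbb E_{Q_m}\log\big(2(1-D)\big).$$

This is $\log 4$ minus its cross-entropy loss, so the constant classifier $D\equiv1/2$ gains zero. Define

$$\phi(x)=\tfrac{1+x}{2}\log(1+x)+\tfrac{1-x}{2}\log(1-x)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)},\qquad |x|\le1.$$

For distributions with densities $p,q$, the supremum of the gain is twice the Jensen–Shannon divergence (Goodfellow et al., 2014):

$$J(P,Q)=\int j(p,q),\qquad j(p,q)=(p+q)\,\phi\Big(\frac{p-q}{p+q}\Big).$$

We have $0\le J\le\log4$, with $J=\log4$ for disjoint supports. Let $\mathrm{TV}(P,Q)=\frac12\int|p-q|$. The series for $\phi$ and Jensen's inequality give

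$$\phi(ax)\le a^2\phi(x)\quad(|a|,|x|\le1),\qquad J\ge2\phi(\mathrm{TV})\ge\mathrm{TV}^2. \tag{1}$$

We write $J_m$ and $\mathrm{TV}_m$ for the values on task $m$.

An *objective* is a symmetric, coordinatewise nondecreasing function $\Phi:\mathbb R^M\to\mathbb R$ with $\Phi(0)=0$ and $\Phi(g+c\mathbf 1)=\Phi(g)+c$. Examples are the average, the hard maximum, and the soft-max

$$\Phi_\beta(g)=\frac1\beta\log\Big(\frac1M\sum_{m=1}^M e^{\beta g_m}\Big),\qquad\beta>0.$$

An objective gives one adversarial term for a shared classifier and another for separate classifiers:

$$V_\Phi=\sup_D\Phi\big(g_1(D),\dots,g_M(D)\big),\qquad V_\Phi^{\rm sep}=\Phi(J_1,\dots,J_M).$$

For the soft-max we write $V_\beta$ and $V_\beta^{\rm sep}$. Up to an additive constant, the task-shared term in Equation (14) of Liu et al. (2021) is $V_1^{\rm sep}$, because the classifier is optimized inside the sum. Their Equation (16) and Algorithm 1 fit one classifier to the whole sum, which gives $V_1$.

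Always $V_\Phi\ge0$. We call a family *hidden* from $\Phi$ if $V_\Phi=0$. The constant classifier is then optimal, and the adversarial term has the same value as for perfectly aligned features.

### 2.2 Cancellation between four tasks

Index four tasks by $(s_1,s_2)\in\{\pm1\}^2$. Let the source feature be uniform on $\{s_1e_1,s_2e_2\}\subset\mathbb R^2$, and the target feature uniform on $\{-s_1e_1,-s_2e_2\}$. The domains are linearly separable in every task. For any $D$, put

$$\alpha_i(s)=2\sqrt{D(se_i)\big(1-D(-se_i)\big)}\le D(se_i)+1-D(-se_i).$$

Then $\alpha_i(1)+\alpha_i(-1)\le2$, and the exponential of the gain on task $(s_1,s_2)$ is $\alpha_1(s_1)\alpha_2(s_2)$. These four exponentials sum to at most 4. Hence $V_1=0$, although $V_1^{\rm sep}=\log4$ is as large as possible.

### 2.3 A dual form of the soft-max term

Let $\Delta$ be the set of probability vectors on the tasks, and let $u$ be the uniform vector. Write $P_\pi=\sum_m\pi_mP_m$ and $Q_\pi=\sum_m\pi_mQ_m$. The gain is linear in the distributions, so

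$$\sup_D\langle\pi,g(D)\rangle=J(P_\pi,Q_\pi). \tag{2}$$

The Gibbs variational principle states that $\Phi_\beta(g)=\max_{\pi\in\Delta}\{\langle\pi,g\rangle-\beta^{-1}\mathrm{KL}(\pi\|u)\}$. Exchanging the two suprema gives

$$V_\beta=\sup_{\pi\in\Delta}\Big\{J(P_\pi,Q_\pi)-\frac1\beta\mathrm{KL}(\pi\|u)\Big\}. \tag{3}$$

By data processing for $J$, a family hidden from the soft-max stays hidden when the same map, deterministic or random, is applied to all its distributions.

## 3. Sharp bounds on hidden distribution shift

We construct an extremal family and use it to bound hidden shift in both divergences.

### 3.1 An entropy inequality for balanced bipartitions

Let $\mathcal A$ consist of the subsets of $\{1,\dots,M\}$ of size $\lfloor M/2\rfloor$ or $\lceil M/2\rceil$. Identify $A\in\mathcal A$ with the vector $z\in\{\pm1\}^M$ that is $+1$ exactly on $A$. The *balanced family* is

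$$P_m^\circ(A)=\frac{M}{|\mathcal A|\,|A|}\,\mathbb I(m\in A),\qquad Q_m^\circ(A)=P_m^\circ(A^c).$$

The total masses of the $P_m^\circ$ are equal by symmetry and sum to $M$, so each is a probability distribution. We have $z_m=1$ under $P_m^\circ$, and $Q_m^\circ$ is the law of $-z$. Every task therefore has disjoint supports.

For $\theta,a\in[0,1]$, we weaken this family in two ways:

1) **Erased family:** $P_m=\theta P_m^\circ+(1-\theta)\delta_{\mathbf 1}$ and $Q_m=\theta Q_m^\circ+(1-\theta)\delta_{\mathbf 1}$. The all-ones vector is not in $\mathcal A$, so $J_m=\theta\log4$.

2) **Noisy family:** $P_m=\frac{1+a}2P_m^\circ+\frac{1-a}2Q_m^\circ$ and $Q_m=\frac{1-a}2P_m^\circ+\frac{1+a}2Q_m^\circ$. Here $\mathrm{TV}_m=a$.

For $t\in[0,1]$, let $\pi^t=(1-t)u+te_1$ and

$$I_M(t)=\mathrm{KL}(\pi^t\|u)=\frac{1+(M-1)t}{M}\log\big(1+(M-1)t\big)+\frac{M-1}{M}(1-t)\log(1-t).$$

**Proposition 1.**

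(i) *For every $M\ge2$ and $\pi\in\Delta$,*
$$J(P_\pi^\circ,Q_\pi^\circ)\le\frac{\log4}{\log M}\,\mathrm{KL}(\pi\|u).$$

(ii) *For even $M$, the noisy family has*
$$V_\beta=\max_{0\le t\le1}\{2\phi(at)-I_M(t)/\beta\}.$$

*Proof.* See Appendix A.1.

For even $M$, the chain rule for entropy makes part (i) equivalent to Theorem 1.1 of Bristiel and Caputo (2021) with blocks of size $M/2$. Our proof does not use that theorem.

### 3.2 The exact bound in Jensen–Shannon divergence

**Theorem 1.** *Let $M\ge2$ and $\beta>0$. Every family satisfies*

$$\max_mJ_m\le V_\beta+\frac{\log M}{\beta}. \tag{4}$$

*For every $r\in[0,\log4]$, there is a finitely supported family with*

$$J_1=\dots=J_M=r,\qquad V_\beta=\Big(r-\frac{\log M}{\beta}\Big)_+ .$$

*In particular, a family with disjoint supports in every task can be hidden from $\Phi_\beta$ if and only if $M\ge4^\beta$.*

*Proof.* Inequality (4) is the standard soft-max estimate, obtained by taking $\pi=e_m$ in (3). For the construction, take the erased family with $\theta=r/\log4$. By Proposition 1(i),

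$$J(P_\pi,Q_\pi)=\theta J(P_\pi^\circ,Q_\pi^\circ)\le r\,\frac{\mathrm{KL}(\pi\|u)}{\log M}.$$

Since $0\le\mathrm{KL}(\pi\|u)\le\log M$, Equation (3) gives $V_\beta\le(r-\beta^{-1}\log M)_+$. Inequality (4) and $V_\beta\ge0$ give equality. The last claim follows from (4) and the case $\theta=1$. ∎

The loss of $\log M$ in the soft-max estimate is usually associated with one exceptional coordinate. Theorem 1 shows that a shared classifier incurs the full loss even when all tasks are equally shifted. Thus (4) does not improve if its maximum is replaced by an average, or even by a minimum.

### 3.3 The bound in total variation

Total variation directly limits the change in a predictor's error. Define

$$T(M,\beta)=\sup\{\max_m\mathrm{TV}_m:\ V_\beta=0\},$$

where the supremum is over families, and let

$$\tau(M,\beta)=\max\{a\in[0,1]:\ 2\beta\phi(at)\le I_M(t)\text{ for all }t\in[0,1]\}.$$

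**Theorem 2.** *For all $M\ge2$ and $\beta>0$,*

$$\min\Big\{1,\sqrt{\frac{\log_4M}{\beta}}\Big\}\le T(M,\beta)\le\tau(M,\beta)\le\min\Big\{1,\sqrt{\frac{\log M}{\beta}}\Big\}.$$

*For even $M$, we have $T(M,\beta)=\tau(M,\beta)$, and one hidden family attains this value in every task. In particular, $T(2,\beta)=\min\{1,(2\beta)^{-1/2}\}$.*

*Proof.* See Appendix A.2.

### 3.4 Characterizing the derived bounds

The bounds have two consequences for design:

1) **Required temperature:** Suppose that $V_\beta=0$ must imply $\mathrm{TV}_m\le\varepsilon<1$. Then $\beta\ge\varepsilon^{-2}\log_4M$ is necessary, and $\beta\ge\varepsilon^{-2}\log M$ is sufficient. No fixed temperature works for all numbers of tasks.

2) **Unavoidable risk term:** Suppose one labeling function on the features is valid in both domains of a task. When $V_\beta=0$, a predictor's target error then exceeds its source error by at most $T(M,\beta)$. For even $M$ this is attained. Draw $z$ from the noisy family with $a=\tau$, draw an independent uniform label $y\in\{\pm1\}$, and use the feature $(y,yz)$. The predictor $yz_m$ has source error $(1-a)/2$ and target error $(1+a)/2$.

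## 4. Hidden shift in the HierMUD framework

A hidden representation matters most when training selects it. We now give a problem in which the full hierarchical loss does so.

### 4.1 Data and model

Fix $M$ and $\beta$, and set $\theta=\min\{1,\beta^{-1}\log_4M\}$. For each task and domain, draw $z$ from the corresponding distribution of the erased family. Independently draw $y\in\{\pm1\}$ with $\Pr(y=1)=3/4$. The input is

$$x=y\,(\tfrac12,z_1,\dots,z_M)\in\mathbb R^{M+1},$$

with coordinates numbered from zero. There is no label shift, and $\operatorname{sign}(x_0)$ is correct for all tasks in both domains. The remaining coordinates are spurious features whose correlation with the label changes, in the spirit of Arjovsky et al. (2019).

Split the tasks into easy and hard tasks in any way. The shared extractor $W_0$ and the task-specific extractors $W_m$ are square matrices whose rows have $\ell_1$ norm at most one. The predictors are vectors $v_m$ with $\|v_m\|_1\le B$, where $B>0$. An easy task has score $\langle v_m,W_0x\rangle$, and a hard task has score $\langle v_m,W_mW_0x\rangle$. The predicted label is the sign of the score, with ties broken by a fair coin.

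Let $L_m$ be the source logistic loss. For a hard task, let $J_m^{h}$ be the divergence $J$ between its source and target laws of $W_mW_0x$. With all domain classifiers optimized, the HierMUD loss is, up to a constant,

$$\mathcal L=\sum_{m=1}^M\lambda_mL_m+\sum_{m\text{ hard}}\lambda'_mJ_m^{h}+\lambda_0V_\beta(W_0).$$

Here $V_\beta(W_0)$ is computed from the laws of $W_0x$, and the weights are arbitrary positive numbers. Let $\mathcal L^{\rm sep}$ be the same loss with $V_\beta^{\rm sep}$ in place of $V_\beta$.

### 4.2 Target error of the global minimizers

**Theorem 3.** *In this problem, both losses have global minimizers, and the following statements hold.*

(i) *The task-shared term $V_\beta$ vanishes for every feature extractor, linear or not.*

(ii) *On every easy task, every global minimizer of $\mathcal L$ has source error zero and target error exactly $\min\{1,\beta^{-1}\log_4M\}$.*

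(iii) *On every task, every global minimizer of $\mathcal L^{\rm sep}$ has target error at most $Ce^{-B/4}$, where $C$ depends only on $M$ and the weights.*

*Proof.* See Appendix A.3.

Part (iii) distinguishes this failure from the known examples of aligned features with mismatched labels. Aligning each task solves this problem. The error in part (ii) comes from sharing the classifier, and no choice of trade-off weights removes it.

## 5. Lower bounds for alternative designs

We next ask how much can be gained by changing the objective or adding classifiers.

### 5.1 Changing the objective

The gradient of an objective is its vector of task weights. Call $\Phi$ *$\kappa$-smooth* if this gradient is $\kappa$-Lipschitz in the Euclidean norm. The soft-max is $\beta/2$-smooth. Indeed, with task weights $w$, its Hessian form is $\beta\operatorname{Var}_w(v)\le\beta(\max v-\min v)^2/4\le\beta\|v\|_2^2/2$.

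The *sparsemax objective* (Nesterov, 2005; Martins and Astudillo, 2016) is

$$S_\kappa(g)=\max_{\pi\in\Delta}\Big\{\langle\pi,g\rangle-\frac{\|\pi-u\|_2^2}{2\kappa}\Big\}.$$

Its gradient is the projection of $u+\kappa g$ onto $\Delta$, so it is $\kappa$-smooth. Put $s_\kappa=(M-1)/(2\kappa M)$.

**Theorem 4.** *Let $M\ge2$ and $\kappa>0$.*

(i) *For $0\le r\le\frac{2\lfloor M/2\rfloor}{M}\log4$, there is a family with $J_1=\dots=J_M=r$ such that every $\kappa$-smooth objective, convex or not, has $V_\Phi\le(r-s_\kappa)_+$.*

(ii) *Every family satisfies $\max_mJ_m\le V_{S_\kappa}+s_\kappa$.*

*Consequently, for $\kappa\ge1/\log16$, every $\kappa$-smooth objective hides a divergence of $s_\kappa$ in all tasks at once, and sparsemax hides no more.*

*Proof.* See Appendix A.4.

At the smoothness of the soft-max, the term $\beta^{-1}\log M$ in (4) can thus be replaced by $\beta^{-1}(1-1/M)$. For $\beta\ge1$, no objective with that smoothness does better. The hard maximum has $V_\Phi=\max_mJ_m$ and hides nothing, but it is not smooth.

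### 5.2 Adding domain classifiers

Now allow $K$ classifiers. Each task may use whichever is best for it, or the constant classifier. Define

$$V_\Phi^{(K)}=\sup_{D_1,\dots,D_K}\Phi(\hat g),\qquad\hat g_m=\max\{0,g_m(D_1),\dots,g_m(D_K)\}.$$

Let $\mathbf 1_K\in\mathbb R^M$ have $K$ ones followed by zeros.

**Theorem 5.** *For every convex objective and $1\le K\le M$, the minimum of $V_\Phi^{(K)}$ over families with disjoint supports in every task is $\Phi(\log4\cdot\mathbf 1_K)$. One family attains the minimum for all such $\Phi$ and $K$.*

*Proof.* See Appendix A.5.

In the worst case, sharing $K$ classifiers is therefore no better than assigning them to $K$ tasks and ignoring the rest. The minimum equals $\frac KM\log4$ for the average, and $\frac1\beta\log\big(1+\frac KM(4^\beta-1)\big)$ for the soft-max. At a fixed temperature, registering a constant fraction of the true divergence requires $K=\Omega(M)$.

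## 6. Results and discussion

Table 1 evaluates the theorems at the temperature used by HierMUD. For $M=3$, the lower bound on $T$ is $\sqrt{\log_43}>0.89$. The upper bound follows from $2\phi(0.94)>\log3=I_3(1)$.

| Quantity | $M=2$ | $M=3$ | $M\ge4$ |
|---|---|---|---|
| Largest $J$ hidden from the soft-max | $\log2$ | $\log3$ | $\log4$ |
| Largest total variation hidden from the soft-max | $1/\sqrt2$ | between 0.89 and 0.94 | $1$ |
| Easy-task target error in Theorem 3(ii) | $1/2$ | $\log_43\approx0.79$ | $1$ |
| Largest $J$ hidden from the best $1/2$-smooth objective | $1/2$ | $2/3$ | $1-1/M$ |

**Table 1.** Hidden shift at $\beta=1$. The maximum possible value of $J$ is $\log4\approx1.39$.

The hidden families remain hidden if the classifier is restricted to any class containing the constant $1/2$. The failure therefore cannot be cured by more capacity or more data. The positive guarantees, such as (4), do use the unrestricted class.

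The constructions require the tasks to have different input distributions, as the multi-task theory of Liu et al. (2021) allows. If all tasks have the same source and target input distributions, then $V_\Phi=J_1$ for every objective. Nothing is hidden in that case, and the soft-max coincides with the average at the population level. Our results concern the step from their risk bound to their algorithm. They do not contradict the reported laboratory accuracies.

## 7. Conclusion and future work

We determined how much distribution shift a task-shared cross-entropy classifier can miss under a soft-max. Complete separation of the domains can be hidden in every task exactly when $M\ge4^\beta$. In that regime, there are problems on which every global minimizer of the HierMUD loss is always wrong on the target domain of each easy task. Sparsemax removes the logarithmic growth in $M$, but no objective with a Lipschitz gradient removes hidden shift entirely.

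We did not determine $T(M,\beta)$ exactly for odd $M<4^\beta$, where Theorem 2 leaves a factor of at most $\sqrt{\log4}<1.18$. It also remains to be seen how often gradient training on measured data reaches nearly hidden representations.

## Appendix

### A.1 Proof of Proposition 1

We first reduce the optimization over $\Delta$ to one dimension. The concave–convex exchange argument below is standard for separable sums. It applies here because a sum over bipartitions is separable in any three coordinates whose total is fixed. Write $\pi(A)=\sum_{m\in A}\pi_m$.

**Lemma 1.** *For $k\in\{\lfloor M/2\rfloor,\lceil M/2\rceil\}$, let $\gamma_k$ be continuous on $[0,1]$ and twice continuously differentiable on $(0,1)$. Suppose that $\gamma_k(x)=\gamma_{M-k}(1-x)$, and that $x\gamma_k''(x)$ is positive and strictly increasing. Then, for $c>0$, every maximizer over $\Delta$ of*

$$F(\pi)=\frac1{|\mathcal A|}\sum_{A\in\mathcal A}\gamma_{|A|}(\pi(A))-c\,\mathrm{KL}(\pi\|u)$$

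*is a permutation of some $\pi^t$.*

*Proof.* A maximizer exists by continuity. If it is not of the stated form, then $M\ge3$, and after relabeling $\pi_1\ge\pi_2>\pi_3$. Fix the other coordinates and the sum $s=\pi_1+\pi_2+\pi_3$.

Sets containing none or all of $\{1,2,3\}$ contribute constants. A set containing two of these indices contributes the same amount as its complement, which contains one. Thus $F$ is a constant plus $\psi(\pi_1)+\psi(\pi_2)+\psi(\pi_3)$, where

$$\psi(v)=\frac2{|\mathcal A|}\sum_C\gamma_{|C|+1}\big(v+\pi(C)\big)-cv\log v.$$

The sum runs over the sets $C\subseteq\{4,\dots,M\}$ with $C\cup\{1\}\in\mathcal A$, and there is at least one such set. For $0<v<s$, put $x_C=v+\pi(C)\in(0,1)$. Then

$$v\psi''(v)=\frac2{|\mathcal A|}\sum_C\frac{v}{v+\pi(C)}\;x_C\,\gamma''_{|C|+1}(x_C)-c,$$

which is strictly increasing in $v$. Hence there is $v^*\in[0,s]$ such that $\psi$ is strictly concave on $[0,v^*]$ and strictly convex on $[v^*,s]$.

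If $\pi_2\le v^*$, replacing $\pi_2$ and $\pi_3$ by their average increases $F$. If $\pi_2>v^*$, moving a small amount from $\pi_2$ to $\pi_1$ increases $F$. Both cases contradict maximality. ∎

**Part (i), reduction.** Since $j$ is homogeneous of degree one,

$$J(P_\pi^\circ,Q_\pi^\circ)=\frac1{|\mathcal A|}\sum_{A\in\mathcal A}\gamma_{|A|}(\pi(A)),\qquad\gamma_k(x)=j\Big(\frac{Mx}{k},\frac{M(1-x)}{M-k}\Big).$$

Symmetry of $j$ gives $\gamma_k(x)=\gamma_{M-k}(1-x)$. Using $j(p,q)=p\log p+q\log q-(p+q)\log\frac{p+q}2$, we obtain

$$x\gamma_k''(x)=\frac{M}{(1-x)\big(k+(M-2k)x\big)}. \tag{5}$$

The denominator is positive on $(0,1)$. Its derivative is $(M-2k)(1-2x)-k$, which is negative because $|M-2k|\le1\le k$. Lemma 1 therefore applies with $c=\log4/\log M$. It remains to prove that

$$G(t):=J(P^\circ_{\pi^t},Q^\circ_{\pi^t})\le c\,I_M(t),\qquad0\le t\le1.$$

**Part (i), comparison of second derivatives.** Count each bipartition through its side containing task 1. This gives

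$$G(t)=\sum_kw_k\,\gamma_k\Big(\frac{k+(M-k)t}{M}\Big).$$

For even $M$, there is one term, with $w_{M/2}=1$. For odd $M$, there are two, with $w_k=k/M$. We have

$$I_M''(t)=\frac{M-1}{(1+(M-1)t)(1-t)}.$$

Together with (5), this yields

$$\frac{G''(t)}{I_M''(t)}=\frac{M^2}{M-1}\sum_kw_kR_k(t),\qquad R_k(t)=\frac{1+(M-1)t}{\big(k+(M-k)t\big)\big(2k+(M-2k)t\big)}.$$

We check that this ratio is nondecreasing on $(0,1)$.

1) Suppose $k\ge M/2$. The factor $(1+(M-1)t)/(k+(M-k)t)$ is nondecreasing because $k\ge1$. The factor $1/(2k+(M-2k)t)$ is also nondecreasing, and hence so is $R_k$.

2) Suppose $M=2n+1$ and $k=n\ge2$. Then
$$(\log R_n)'(t)=\frac{(2n+1)(n-1)}{(1+2nt)(n+(n+1)t)}-\frac1{2n+t}\ge0,$$
because $n+(n+1)t\le2n+1$ and $1+2nt\le2n+t$.

3) The only remaining case is $M=3$. Here the two terms combine:
$$\tfrac13R_1(t)+\tfrac23R_2(t)=\frac1{3(2+t)}+\frac{2(1+2t)}{3(2+t)(4-t)}=\frac1{4-t}.$$

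**Part (i), conclusion.** Let $h=cI_M-G$. Both $I_M$ and $G$ extend smoothly to small negative $t$, are nonnegative there, and vanish at zero. Thus $h(0)=h'(0)=0$. Also $h(1)=c\log M-\log4=0$.

Since $G''/I_M''$ is nondecreasing, there is $t_0\in[0,1]$ such that $h$ is convex on $[0,t_0]$ and concave on $[t_0,1]$. Convexity gives $h\ge0$ on the first interval. On the second, $h$ is concave with nonnegative endpoint values, so again $h\ge0$. This proves (i).

**Part (ii).** The case $a=0$ is immediate. For even $M$ and $a>0$, the noisy family has densities $1\pm az_m$ with respect to the uniform distribution on $\mathcal A$. Hence $J(P_\pi,Q_\pi)$ is the average of $\gamma(\pi(A))$, where $\gamma(x)=2\phi(a(2x-1))=\gamma(1-x)$. The function

$$x\gamma''(x)=8a^2\cdot\frac{x}{1-a+2ax}\cdot\frac1{1+a-2ax}$$

is positive and strictly increasing. By Lemma 1, the supremum in (3) is attained at some $\pi^t$. There $2\pi^t(A)-1=\pm t$ for every $A$, so $J(P_{\pi^t},Q_{\pi^t})=2\phi(at)$. ∎

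### A.2 Proof of Theorem 2

Suppose $V_\beta=0$. Taking $\pi=u$ in (3) shows that $P_u=Q_u$. Therefore $P_{\pi^t}-Q_{\pi^t}=t(P_1-Q_1)$. By (1) and (3),

$$2\phi(t\,\mathrm{TV}_1)\le J(P_{\pi^t},Q_{\pi^t})\le I_M(t)/\beta$$

for every $t\in[0,1]$. Hence $\mathrm{TV}_1\le\tau$, and the same argument applies to each task. Taking $t=1$ in the definition of $\tau$ gives $\beta\tau^2\le2\beta\phi(\tau)\le\log M$.

For the lower bound, consider the noisy family. Compared with the balanced family, it preserves $p_\pi+q_\pi$ and multiplies $p_\pi-q_\pi$ by $a$. By (1) and Proposition 1(i),

$$J(P_\pi,Q_\pi)\le a^2J(P_\pi^\circ,Q_\pi^\circ)\le\frac{a^2}{\log_4M}\mathrm{KL}(\pi\|u).$$

The family is thus hidden whenever $a^2\le\beta^{-1}\log_4M$. For even $M$, Proposition 1(ii) shows that it is hidden at $a=\tau$. In both cases $\mathrm{TV}_m=a$ for all $m$.

Finally, $I_2=\phi$. The ratio $\phi(at)/\phi(t)$ is at most $a^2$ and tends to $a^2$ as $t\to0$. The condition defining $\tau(2,\beta)$ is therefore $2\beta a^2\le1$. ∎

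### A.3 Proof of Theorem 3

The parameter set is compact, and the logistic losses are continuous. The feature distributions have finitely many atoms, which move continuously with the parameters. Merging atoms can only decrease $J$, so each $J$ term is lower semicontinuous. The same holds for $V_\beta^{\rm sep}$ and, by (3), for $V_\beta$. Both losses therefore attain their minima.

**Part (i).** By the proof of Theorem 1, the erased family with the chosen $\theta$ is hidden. The input, and any feature computed from it, is obtained from $z$ by a random map that does not depend on the task or the domain. The resulting family is hidden by the remark after (3).

**Part (ii).** Write $\ell(s)=\log(1+e^{-s})$. The extractor class is closed under products, so every score has the form $\langle b,x\rangle$ with $\|b\|_1\le B$. Its margin is

$$\mu(z)=y\langle b,x\rangle=\frac{b_0}2+\sum_{i=1}^Mb_iz_i\le B-\frac{|b_0|}2.$$

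Thus $L_m\ge\ell(B)$. Equality forces $\mu(z)=B$ on the source support, and hence $b_0=0$.

Take $W_0$ to be the identity. Every easy task then attains $\ell(B)$ with $v_m=Be_m$, since $z_m=1$ in its source domain. The two terms of a hard task depend only on $v_m$ and $W_mW_0$, so each hard task can also attain the overall minimum of their sum. The shared term is zero by (i). All these separate minima are attained together, so every global minimizer attains each of them.

For an easy task at a global minimizer, we therefore have $b_0=0$ and $\mu(z)=B$ on the source support. With probability $\theta$, the target vector $z$ is the negative of a source support point, and its margin is $-B$. With the remaining probability it is $\mathbf 1$, which is then also a source support point, and its margin is $B$. The source error is zero and the target error is $\theta$.

**Part (iii).** Let $\Lambda=\sum_{m=1}^M\lambda_m$. Consider the projection $W_0$ onto coordinate zero, identity task-specific extractors, and $v_m=Be_0$. All divergences vanish and all margins equal $B/2$. Hence $\min\mathcal L^{\rm sep}\le\Lambda e^{-B/2}$.

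All terms of the loss are nonnegative, and Jensen's inequality gives $V_\beta^{\rm sep}\ge M^{-1}\sum_mJ_m$. Let $\epsilon_S$ and $\epsilon_T$ be the errors on task $m$ at a minimizer. Then

$$\epsilon_S\le\frac{L_m}{\log2}\le\frac{\Lambda e^{-B/2}}{\lambda_m\log2},\qquad\mathrm{TV}_m^2\le J_m\le\frac{M\Lambda e^{-B/2}}{\lambda_0},$$

where the divergences refer to the shared features.

In either domain, the margin is independent of $y$, and $\mathbb Ey=1/2$. If the error in that domain is $\epsilon$, the expected sign of the score is

$$\mathbb Ey\cdot\mathbb E\operatorname{sign}\mu(z)=\tfrac12-\epsilon.$$

This sign is a function of the shared features with values in $[-1,1]$, so $|\epsilon_T-\epsilon_S|\le2\,\mathrm{TV}_m$. The claim follows with

$$C=\frac{\Lambda}{\log2\cdot\min_{m\ge1}\lambda_m}+2\sqrt{\frac{M\Lambda}{\lambda_0}}.\qquad∎$$

### A.4 Proof of Theorem 4

We first verify a standard smoothing fact: every $\kappa$-smooth objective satisfies $\Phi\le S_\kappa$. Symmetry and translation equivariance give $\nabla\Phi(0)=u$. Fix $g$, let $\pi^*$ attain $S_\kappa(g)$, and put $g'=(\pi^*-u)/\kappa$. Since $\langle u,g'\rangle=0$, smoothness gives

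$$\Phi(g')\le\frac{\|\pi^*-u\|_2^2}{2\kappa}.$$

First-order optimality of $\pi^*$ gives

$$\max_m(g_m-g_m')=\langle\pi^*,g-g'\rangle=\langle\pi^*,g\rangle-\frac{\|\pi^*-u\|_2^2}{\kappa}.$$

By monotonicity and translation equivariance, $\Phi(g)\le\Phi(g')+\max_m(g_m-g'_m)\le S_\kappa(g)$.

For (i), let $n=\lfloor M/2\rfloor$ and $\sigma=2n/M$. Draw $z$ uniformly from the vectors with $n$ entries equal to $1$, $n$ entries equal to $-1$, and, for odd $M$, one zero. Give $P_m$ and $Q_m$ the densities $1+az_m$ and $1-az_m$. Then $J_m=2\sigma\phi(a)$, and we choose $a\in[0,1]$ to make this equal to $r$.

We have $\mathbb Ez_m^2=\sigma$, and $\mathbb Ez_mz_{m'}=-\sigma/(M-1)$ for $m\ne m'$. It follows that

$$\mathbb E\langle\pi,z\rangle^2=\sigma\,d(\pi),\qquad d(\pi):=\frac M{M-1}\|\pi-u\|_2^2\in[0,1].$$

By (1),

$$J(P_\pi,Q_\pi)=2\,\mathbb E\phi(a\langle\pi,z\rangle)\le2\phi(a)\,\mathbb E\langle\pi,z\rangle^2=r\,d(\pi).$$

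The penalty in $S_\kappa$ equals $s_\kappa d(\pi)$. Equation (2) now gives

$$V_\Phi\le V_{S_\kappa}\le\max_{\pi\in\Delta}(r-s_\kappa)\,d(\pi)=(r-s_\kappa)_+.$$

For (ii), taking $\pi=e_m$ gives $S_\kappa(g)\ge g_m-s_\kappa$. Take the supremum over $D$.

Finally, $\kappa\ge1/\log16$ implies $s_\kappa\le\frac{M-1}M\log4\le\sigma\log4$. The value $r=s_\kappa$ is then allowed in (i), which proves the last claim. ∎

### A.5 Proof of Theorem 5

Suppose every task has disjoint supports. For each $k\le K$, choose $D_k$ with gain arbitrarily close to $\log4$ on task $k$. Monotonicity and continuity of $\Phi$ give $V_\Phi^{(K)}\ge\Phi(\log4\cdot\mathbf 1_K)$.

For the reverse inequality, draw $z$ uniformly from $\{\pm1\}^M$. Let $P_m$ and $Q_m$ be its laws conditional on $z_m=1$ and $z_m=-1$. For any classifier $D$ and any nonempty set $S$ of tasks, (2) and (1) give

$$\frac1{|S|}\sum_{m\in S}g_m(D)\le2\,\mathbb E\,\phi\Big(\frac1{|S|}\sum_{m\in S}z_m\Big)\le\frac{\log4}{|S|}.$$

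Taking $S$ to be the tasks with positive gain, if there are any, shows that $\sum_m(g_m(D))_+\le\log4$. With $K$ classifiers, the vector $\hat g/\log4$ therefore lies in

$$\Big\{x\in[0,1]^M:\ \sum_mx_m\le K\Big\}.$$

The vertices of this polytope are the zero–one vectors with at most $K$ ones. Convexity, symmetry and monotonicity of $\Phi$ give $\Phi(\hat g)\le\Phi(\log4\cdot\mathbf 1_K)$. ∎
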